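\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\F{\mathbb{F}}
\newcommand\Z{\mathbb{Z}}
\renewcommand\P{\mathbf{P}}
\newcommand\E{\mathbf{E}}
\newcommand\one{\mathbf{1}}
\newcommand\CV{\mathcal{V}}
\newcommand\CF{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Random matrices with small atoms]{The rank of random matrices with small atoms and the completion of dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M$ be an $m\times n$ matrix, $m\ge n$, with independent real entries, none of which takes any single value with probability more than $\alpha$. The probability that $M$ loses rank has been studied intensively for fixed $\alpha$ and large $n$. Much less is known about its dependence on $\alpha$.

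We show that $M$ has rank at most $n-k$ with probability at most $(n^{Ck}\alpha)^{k(m-1)}$, with an extra factor $\log(2/\alpha)$ when $m=n$. The exponent of $\alpha$ is optimal for all $m\ge n>k\ge1$. In particular, for fixed $n$, any set of $N$ real numbers supports only $O(N^{n^2-n+1}\log N)$ singular $n\times n$ matrices. Complex entries obey the same bounds up to an arbitrarily small loss in the exponent. As an application, we answer a question of Luh and Vu on the precision needed to complete a rectangular dictionary by random columns.

The proof combines a weighted union bound over subspaces with a sampling procedure that finds each direction of a subspace at its own scale.
\end{abstract}
\maketitle

\section{Introduction}

Let $M$ be an $m\times n$ matrix with independent entries, where $m\ge n$. Assume that each entry $\xi$ is \emph{$\alpha$-spread}, meaning that $\P(\xi=z)\le\alpha$ for every $z$. The entries need not be identically distributed, bounded, or integral. This paper is about the following question:

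\medskip
\centerline{\it How likely is it that $M$ does not have full rank?}
\medskip

One source of the question is dictionary learning, where one recovers a matrix $A$ and a sparse random matrix $X$ from the product $AX$. For square $A$, see \cite{SWW,LV,Ad,BN}. Luh and Vu \cite[Section 5]{LV} reduce the case of a tall $A$ to the square case by appending $d$ random columns, and the reduction needs the enlarged matrix to be invertible. Gaussian columns achieve this almost surely, but a computer has to round them, and Luh and Vu ask how many decimal places must be kept. They leave this open and use random signs instead, which is reliable only when $d$ is large. By a Schur complement, their question concerns the sum of a rounded $d\times d$ Gaussian matrix and an arbitrary real matrix. The precision determines $\alpha$.

Most work on the rank of discrete random matrices keeps $\alpha$ fixed and lets the dimension grow. For random signs, Kahn, Koml\'os and Szemer\'edi \cite{KKS} proved that singularity is exponentially unlikely. Tikhomirov \cite{Tik} found the correct base, and Hu, Song and Wu \cite{HSW} found the asymptotics; see also \cite{JSS}. Bourgain, Vu and Wood \cite[Theorem 1.4]{BVW} gave an exponential bound for arbitrary independent discrete entries, which is the result used in \cite{LV}. Large coranks are treated in \cite{HKSS,Pol}.

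For small $\alpha$, the general tool is the Schwartz--Zippel lemma, which bounds the singularity probability by $n\alpha$. Integer entries do far better, as Katznelson \cite{Kat1,Kat2} showed by the geometry of numbers.

\begin{theorem}[Katznelson]\label{thm:kat}
For fixed $n>r\ge1$, the number of $n\times n$ integer matrices of rank $r$ with entries in $[-H,H]$ is $\Theta(H^{nr}\log H)$, for $H\ge2$.
\end{theorem}

Karingula and Lovett \cite{KL} bounded the singularity probability in this integer model by $H^{-cn}$, uniformly in $n$. Blomer and Li \cite{BL} and Mohammadi, Ostafe and Shparlinski \cite{MOS} counted matrices of given rank whose entries are values of polynomials. For entries from an arbitrary set of $N$ real numbers, Shkredov and Shparlinski \cite{SS} saved a power of $N$ over the trivial bound $O(N^{n^2-1})$ for the number of matrices with a given determinant. To our knowledge, the savings proved so far for arbitrary sets stay bounded as $n$ grows.

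Our main result gives the correct exponent for every shape and rank, with no assumption on the values of the entries. Logarithms are to base $2$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $m\ge n>k\ge1$, and let $M$ be an $m\times n$ matrix with independent real $\alpha$-spread entries. Then
\[
\P(\rank M\le n-k)\le (n^{Ck}\alpha)^{k(m-1)}\times
\begin{cases}1&\text{if } m>n,\\ \log(2/\alpha)&\text{if } m=n.\end{cases}
\]
The same holds if the last column consists instead of fixed nonzero numbers.
\end{theorem}

Thus a square matrix is singular with probability at most $(n^C\alpha)^{n-1}\log(2/\alpha)$. The following examples show how little room is left.

\begin{proposition}\label{prop:sharp}
Let $m\ge n>k\ge1$ and $0<\alpha\le1$.
\begin{enumerate}
\item There is a matrix with iid real $\alpha$-spread entries for which $\P(\rank M\le n-k)\ge(\alpha/16)^{k(m-1)}$.
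\item If $m=n\ge k+2$, there is a matrix with last column all ones and iid real $\alpha$-spread entries elsewhere for which $\P(\rank M\le n-k)\ge c_n\alpha^{k(n-1)}\log(2/\alpha)$, where $c_n>0$.
\end{enumerate}
\end{proposition}

In fixed dimensions, Theorem \ref{thm:main} is therefore sharp up to a constant factor when $m>n$, and up to the logarithm when $m=n$. The logarithm cannot be removed from the version with a fixed column. Complex entries have the same exponent.

\begin{theorem}\label{thm:complex}
Let $m\ge n>k\ge1$ and $\epsilon>0$. An $m\times n$ matrix with independent complex $\alpha$-spread entries has rank at most $n-k$ with probability $O_{m,\epsilon}(\alpha^{k(m-1)-\epsilon})$.
\end{theorem}

Next, we answer the question on decimal places.

\begin{theorem}\label{thm:dict}
Let $n>d\ge2$ and $t\ge1$. Let $B$ be an $n\times d$ matrix of independent standard Gaussians, each rounded to $t$ decimal places. Then
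\[
\sup_A\P\big([A\ B]\text{ is singular}\big)=\Theta_d(t\,10^{-dt}),
\]
where $A$ ranges over the real $n\times(n-d)$ matrices of rank $n-d$. The constants do not depend on $n$.
\end{theorem}

Finally, we record two consequences in combinatorics.

\begin{theorem}\label{thm:count}
Fix $n>r\ge1$ and let $S$ be any set of $N\ge2$ real numbers. Among the $n\times n$ matrices with entries in $S$,
\begin{enumerate}
\item $O(N^{nr+n-r}\log N)$ have rank at most $r$;
\item $O(N^{n^2-(n-1)/2}\sqrt{\log N})$ have any prescribed determinant;
\item the determinant takes $\Omega(N^{n-1}/\log N)$ different values.
\end{enumerate}
\end{theorem}

Part (1) is sharp up to the logarithm for geometric progressions. In part (3), the set $\{1,\dots,N\}$ gives only $O(N^n)$ values.

Given a finite point set, call an $e$-dimensional flat \emph{nondegenerate} if no smaller flat contains more than half of its points.

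\begin{theorem}\label{thm:flats}
Fix $d>e\ge1$, and let $P\subset\R^d$ be a Cartesian product of $d$ sets of equal size. For $R\ge2$, the number of nondegenerate $e$-flats with at least $R$ points of $P$ is $O(|P|^{e+1}/R^{d+1})$.
\end{theorem}

For $d=2$ this is the Szemer\'edi--Trotter bound \cite{ST} for Cartesian products. For lines in higher dimensions it is essentially due to Solymosi and Vu \cite{SV}. For hyperplanes and general point sets, the bound of Elekes and T\'oth \cite{ET} has an additional term $|P|^{d-1}/R^{d-1}$.

Section \ref{sec:ideas} explains the method and states the two main lemmas. Section \ref{sec:proof} proves Theorem \ref{thm:main}, and Section \ref{sec:complex} treats complex entries. Dictionaries are the subject of Section \ref{sec:dict}. The examples are in Section \ref{sec:sharp}, and the combinatorial consequences are in Section \ref{sec:count}.

\section{The ideas and the main lemmas}\label{sec:ideas}

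\subsection{The standard argument}\label{sec:standard}

Let $\F$ be $\R$ or $\C$. Subspaces are linear unless they are called affine.

\begin{definition}
A \emph{grid} of side $N=2^L$ in $\F^n$ is a product $\Omega=A_1\times\dots\times A_n$ of lists of $N$ distinct numbers, except that $A_n$ may be a single nonzero number. The \emph{density} of a subspace $V$ is $\mu(V):=|V\cap\Omega|/|\Omega|$.
\end{definition}

It is enough to consider matrices whose rows are uniform on grids. Indeed, Theorems \ref{thm:main} and \ref{thm:complex} are trivial for $\alpha>1/2$. Otherwise choose $N=2^L$ with $N\le1/\alpha<2N$. Write a real entry as $f(u+i/N)$, where $f$ is its quantile function, $u$ is uniform on $(0,1/N)$, and $i$ is independent and uniform on $\{0,\dots,N-1\}$. The level sets of $f$ are intervals of length at most $1/N$, so for almost every $u$ these $N$ values are distinct. Now condition on the variable $u$ of every entry. Complex entries are handled in the same way through a Borel bijection between $\C$ and $\R$.

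From now on, the rows $X_1,\dots,X_m$ are independent and uniform on grids $\Omega_1,\dots,\Omega_m$ of side $N$, with densities $\mu_1,\dots,\mu_m$. We write $V(M)$ for the row space.

If $A_n=\{z\}$, then $z\ne0$, so a subspace of codimension $c$ meets the hyperplane $x_n=z$ in an affine subspace of codimension $c$ in that hyperplane, or not at all. Thus the two kinds of grid can be treated together. A point of an $e$-dimensional affine space is determined by $e$ suitable coordinates, which gives Odlyzko's bound
\begin{equation}\label{eq:odl}
\mu(V)\le N^{-k}\qquad\text{if $V$ has codimension at least }k.
\end{equation}

If $\rank M\le n-k$, then some $n-k$ rows span $V(M)$ and the other $m-n+k$ rows lie in their span. By \eqref{eq:odl}, this has probability at most $2^mN^{-k(m-n+k)}$. Over a field with $N$ elements this exponent is correct. To reach $k(m-1)$, one has to use the geometry of $\R$ or $\C$.

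\subsection{Two ingredients}

The first ingredient is a weighted union bound. It is a form of the row-swapping argument of \cite{KKS}, in which the substitute rows may have any joint distribution.

\begin{lemma}\label{lem:union}
Let $0<\rho\le1$, and let $\CV$ be a family of subspaces of codimension at least $k$ such that $\mu_i(V)\le\rho$ for all $i$ and all $V\in\CV$. Suppose that a random subspace $W$, taking finitely many values, satisfies
\[
\E\big[\one_{W\subset V}\,\rho^{-(\dim W+k)}\big]\ge\Gamma>0\qquad\text{for all }V\in\CV.
\]
Then $\P(V(M)\in\CV)\le2^m\rho^{m-n}/\Gamma$.
\end{lemma}

\begin{proof}
Take $W$ independent of $M$, and fix its value. If $W\subset V(M)\in\CV$, then $V(M)$ is spanned by $W$ and a set of at most $n-k-\dim W$ rows. Fix the indices of these rows and expose them. If they span a member of $\CV$ together with $W$, each remaining row falls into it with probability at most $\rho$. Hence
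\[
\P\big(W\subset V(M)\in\CV\mid W\big)\le2^m\rho^{m-n+k+\dim W}.
\]
Multiply by $\rho^{-(\dim W+k)}$ and average over $W$.
\end{proof}

So we must guess linearly independent vectors of an unknown subspace $V$ of density about $\rho$, and each correct guess earns a factor $1/\rho$. Uniform guesses only break even. To gain, we look near a point that is already known to be in $V$.

For $0\le\ell\le L$, cut each list of length $N$ into $2^\ell$ consecutive blocks of equal length. A product of blocks, with a singleton $A_n$ left as it is, is a \emph{cell of level $\ell$}. Let $Q_\ell(x)$ be the cell of level $\ell$ containing $x$. Thus $Q_0(x)=\Omega$ and $Q_L(x)=\{x\}$.

\begin{definition}
Let $\beta\ge n$. A grid is \emph{$\beta$-regular} if the following holds for every cell $Q$ of level $\ell$, every $0\le\Delta\le L-\ell$, and every subspace $U$ of codimension $c$. The cells of level $\ell+\Delta$ in $Q$ that meet $U$ cover at most a fraction $(\beta2^{-\Delta})^c$ of $Q$.
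\end{definition}

Looking for spanning sets inside a cell is a familiar device in incidence geometry \cite{SV,ET}. The difficulty is that the points of $V$ in a small cell may span only a part of $V$. Our second ingredient is to draw each vector at its own level, just before the local dimension drops. A drop in dimension makes the local density grow faster, and this pays for the vectors that had to be drawn early. The outcome is the following.

\begin{lemma}\label{lem:main}
There is an absolute constant $C_0$ such that the following holds. Let $\Omega\subset\F^n$ be a $\beta$-regular grid of side $N$, let $1\le k<n$, and let $h\ge0$ be an integer. There is a random subspace $W$, taking finitely many values, such that
\[
\E\big[\one_{W\subset V}\,2^{h(\dim W+k)}\big]\ge\beta^{-C_0k^2n}N^{k(n-1)}
\]
for every subspace $V$ of codimension at least $k$ with $\mu(V)>2^{-h-1}$.
\end{lemma}

Informally, the exponent arises as follows. While the points of $V$ near $x$ span a space of codimension $c$, each level multiplies their density by about $2^c$. This factor is collected by the $n-c-1$ further vectors that can be drawn there, and $k$ more times by the term $2^{hk}$. Now
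\begin{equation}\label{eq:identity}
c(n-c-1+k)=k(n-1)+(c-k)(n-1-c),
\end{equation}
and $k\le c\le n-1$. So each of the $L$ levels should contribute at least $2^{k(n-1)}$, whatever the local dimension is.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Real grids are regular}

\begin{lemma}\label{lem:real}
A real grid whose lists are increasing is $n$-regular.
\end{lemma}

\begin{proof}
Let $n'\in\{n-1,n\}$ be the number of lists of length $N$, and put $g=2^\Delta$. We may regard $U$ as an affine subspace of $\R^{n'}$ of dimension $e=n'-c$. The $g^{n'}$ subcells of $Q$ are strictly separated by $n'$ families of $g-1$ parallel hyperplanes.

Let $f(j,e)$ be the largest number of regions into which $j$ such families cut an affine space of dimension $e$. Then $f(0,e)=f(j,0)=1$. A hyperplane of the last family misses the other members of that family, so it splits at most $f(j-1,e-1)$ regions. Hence $f(j,e)\le f(j-1,e)+(g-1)f(j-1,e-1)$, and by induction
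\[
f(n',e)\le\sum_{i\le e}\binom{n'}{i}(g-1)^i\le\binom{n'}{e}g^e\le n^cg^{n'-c}.
\]
The middle inequality holds because the sum counts the vectors in $\{0,\dots,g-1\}^{n'}$ with at most $e$ nonzero coordinates.
\end{proof}

\subsection{Choice of parameters}

We now prove Lemma \ref{lem:main}. If $h\ge(n-1)L$, take $W=\{0\}$. If $h<kL$, no $V$ qualifies, by \eqref{eq:odl}. So assume $kL\le h<(n-1)L$; in particular $k\le n-2$.

We shall track the codimensions $k=c_0<c_1<\dots<c_s=n$. If $n\le4k$, these are all the integers from $k$ to $n$. If $n>4k$, they are
\[
k,\ k+1,\dots,2k,\quad\lceil n/2\rceil,\quad n-k,\dots,n.
\]
Skipping values serves only to improve the dependence on $n$. In both cases $c_1=k+1$, $c_{s-1}=n-1$, and $2\le s\le\min\{4k,n-1\}$.

For $1\le i\le s$, put $w_i:=n+k-c_i$ and define $\lambda_i$ by
\begin{equation}\label{eq:lambda}
w_i\lambda_i=\begin{cases}k(n-1)&\text{if } i=1\text{ or }i=s,\\ k(n-1)+1&\text{if }1<i<s.\end{cases}
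\end{equation}
Then $\lambda_1=k$, $\lambda_s=n-1$, and
\begin{equation}\label{eq:rates}
0\le\lambda_i\le c_{i-1}.
\end{equation}
When $c_i=c_{i-1}+1$, this follows from \eqref{eq:identity} with $c=c_{i-1}$. For the steps into and out of $\lceil n/2\rceil$, the product $c_{i-1}w_i$ is $2k(\lfloor n/2\rfloor+k)$ or $2k\lceil n/2\rceil$, and both are at least $k(n-1)+1$.

Set $\eta:=1/(6n)$ and $\gamma:=1/(8n^3)$. Define the real number $a$ by
\begin{equation}\label{eq:a}
ka+(n-1)(L-a)=h.
\end{equation}
Since $\sum_{\ell\in\Z}2^{-\gamma|\ell-a|}\le4/\gamma$, there is a probability distribution $\omega$ on $\{0,\dots,L\}$ with
\begin{equation}\label{eq:omega}
\omega(L)\ge\frac12\qquad\text{and}\qquad\omega(\ell)\ge\frac\gamma8\,2^{-\gamma|\ell-a|}\quad\text{for all }\ell.
\end{equation}

The subspace $W$ is generated as follows. The procedure does not depend on $V$.

\begin{enumerate}
\item Choose $x$ uniformly from $\Omega$.
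\item Choose $t_1,\dots,t_{s-1}$ independently from $\omega$.
\item For $i=s-1,\dots,1$, if $t_i\ge1$, draw $c_{i+1}-c_i$ independent uniform points from $Q_{t_i-1}(x)$.
\item Let $W$ be the span of $x$ and all the points drawn.
\end{enumerate}

\subsection{Growth of the local density}

Fix $V$ as in the lemma and let $S:=(V\cap\Omega)\setminus\{0\}$. We have $|V\cap\Omega|>2^{-h-1}N^{n-1}\ge1$, so $|S|\ge|V\cap\Omega|/2\ge2^{-h-2}|\Omega|$. For $x\in S$, put
\[
D_\ell(x):=h+\log\frac{|S\cap Q_\ell(x)|}{|Q_\ell(x)|}.
\]
Then $D_0\ge-2$ and $D_L=h$.

Call a cell $Q$ \emph{$c$-thin} if some subspace of codimension $c$ contains at least $(1-\eta)|S\cap Q|$ points of $S\cap Q$. The cell $\Omega$ is $k$-thin, and a single point is $(n-1)$-thin. For $x\in S$ and $0\le i<s$, let $T_i=T_i(x)$ be the first level $\ell$ at which $Q_\ell(x)$ is $c_i$-thin. Put $T_s:=L$. Then
\[
0=T_0\le T_1\le\dots\le T_s=L.
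\]
Call $x\in S$ \emph{good} if
\begin{equation}\label{eq:good}
D_\ell-D_{T_i}\ge\lambda(\ell-T_i-\log\beta)+\log(\eta\,\omega(\ell))
\end{equation}
for all $0\le i<s$, all $T_i\le\ell\le L$, and all real $0\le\lambda\le c_i$.

\begin{lemma}\label{lem:good}
At least half of the points of $S$ are good.
\end{lemma}

\begin{proof}
Let $x$ be uniform on $S$. Fix $i$, and condition on $T_i$ and on $Q=Q_{T_i}(x)$. The event $T_i=\ell$ is determined by $Q_\ell(x)$, so $x$ is now uniform on $S\cap Q$. Since \eqref{eq:good} is linear in $\lambda$, it suffices to treat $\lambda=c_i$ and $\lambda=0$.

Let $U$ be a subspace of codimension $c_i$ witnessing that $Q$ is thin. Then $x\notin U$ with probability at most $\eta$. If $x\in U$ and \eqref{eq:good} fails at level $\ell$ for $\lambda=c_i$, then the cell $Q'=Q_\ell(x)$ meets $U$ and satisfies
\[
\frac{|S\cap Q'|}{|Q'|}<\eta\,\omega(\ell)\Big(\frac{2^{\ell-T_i}}\beta\Big)^{c_i}\frac{|S\cap Q|}{|Q|}.
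\]
By regularity, all such cells of level $\ell$ together contain at most $\eta\,\omega(\ell)|S\cap Q|$ points of $S$. Summing over $\ell$, we see that \eqref{eq:good} fails for $\lambda=c_i$ with probability at most $2\eta$ in total. The same argument with $U=\F^n$ shows that it fails for $\lambda=0$ with probability at most $\eta$. Finally, $3\eta s\le1/2$.
\end{proof}

Fix a good point $x$. Write $\Delta_i:=T_i-T_{i-1}$ and $b:=\log(2\beta)$. Let $\kappa$ be the maximum of $-\log(\eta\,\omega(\ell))$ over $\ell=L$ and over the levels $\ell$ with $T_1-1\le\ell\le T_{s-1}$. Define
\[
\Phi_i:=-2+\sum_{j=1}^i\big(\lambda_j(\Delta_j-b)-\kappa\big),\qquad0\le i\le s.
\]
By \eqref{eq:good}, \eqref{eq:rates} and induction, $D_{T_i}\ge\Phi_i$. In particular,
\[
\sigma:=h-\Phi_s\ge0.
\]
We also have
\begin{equation}\label{eq:before}
D_{T_i-1}\ge\Phi_i\qquad\text{if }1\le i<s\text{ and }T_i\ge1.
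\end{equation}
To see this, let $j$ be the least index with $T_j=T_i$. Then $j\ge1$ and $T_{j-1}\le T_i-1$. Applying \eqref{eq:good} from level $T_{j-1}$ gives
\[
D_{T_i-1}\ge\Phi_{j-1}+\lambda_j(\Delta_j-1-\log\beta)-\kappa=\Phi_j.
\]
Moreover $\Phi_j\ge\Phi_i$, because $\Delta_{j+1}=\dots=\Delta_i=0$.

\subsection{Proof of Lemma \ref{lem:main}}

Suppose that step (1) chooses the good point $x$. With probability at least $2^{-n\kappa}$, step (2) chooses $t_i=T_i$ for every $i$. Assume this happens.

Call a draw in step (3) \emph{successful} if the point lies in $S$ and outside the span of $x$ and the earlier draws. Before any draw in the $i$th batch, that span has dimension at most
\[
1+(n-c_{i+1})+(c_{i+1}-c_i-1)=n-c_i.
\]
The cell $Q_{T_i-1}(x)$ is not $c_i$-thin, so more than a fraction $\eta$ of its points in $S$ lie outside the span. By \eqref{eq:before}, the draw is successful with conditional probability at least $\eta2^{\Phi_i-h}\ge2^{\Phi_i-\kappa-h}$.

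If all draws are successful, then $W\subset V$ and $\dim W$ is one more than the number of draws, which is less than $n$. Therefore
\begin{equation}\label{eq:payoff}
\E\big[\one_{W\subset V}2^{h(\dim W+k)}\bigm|x\big]\ge2^{h+\Psi},\qquad
\Psi:=kh+\sum_{i=1}^{s-1}(c_{i+1}-c_i)\Phi_i-2n\kappa.
\end{equation}
No draw is made when $T_i=0$, but then $\Phi_i<0$, so including its term only weakens the bound.

Substitute $h=\Phi_s+\sigma$ in $\Psi$ and collect the terms with the same index $j$. This gives
\[
\Psi=k\sigma+\sum_{j=1}^sw_j\big(\lambda_j(\Delta_j-b)-\kappa\big)-2(n-1)-2n\kappa.
\]
Put $G:=T_{s-1}-T_1=\sum_{1<j<s}\Delta_j$. By \eqref{eq:lambda}, $\sum_jw_j\lambda_j\Delta_j=k(n-1)L+G$. Using $w_j\le n$, $w_j\lambda_j\le kn$ and $s\le4k$, we obtain
\begin{equation}\label{eq:psi}
\Psi\ge k(n-1)L+\sigma+G-4k^2nb-2n-(s+2)n\kappa.
\end{equation}

It remains to show that the surplus $\sigma+G$ pays for $\kappa$. By \eqref{eq:a},
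\[
h-\sum_j\lambda_j\Delta_j=(n-1-k)(T_1-a)+\sum_{1<j<s}(n-1-\lambda_j)\Delta_j.
\]
The left side equals $\sigma-2-b\sum_j\lambda_j-s\kappa$. Since $n-1-k\ge1$, it follows that
\[
|T_1-a|\le\sigma+nG+n\kappa+n^2b+2.
\]
On the other hand, \eqref{eq:omega} gives
\[
\kappa\le\log(48n/\gamma)+\gamma\big(|T_1-a|+G+1\big).
\]
As $\gamma n\le1/2$ and $b\ge\log(2n)$, these two inequalities imply
\[
\kappa\le C_1b+2\gamma(n+1)(\sigma+G)
\]
for an absolute constant $C_1$. We have $s+2\le\min\{6k,n+1\}$ and $2\gamma n(n+1)^2\le1$. Hence $(s+2)n\kappa\le6C_1knb+\sigma+G$, and \eqref{eq:psi} becomes
\[
\Psi\ge k(n-1)L-O(k^2n\log\beta),
\]
with an absolute implied constant.

By Lemma \ref{lem:good}, step (1) chooses a good point with probability at least $2^{-h-3}$. Together with \eqref{eq:payoff}, this proves Lemma \ref{lem:main}.\qed

\subsection{Summing over the densities}

Assume that all the grids $\Omega_i$ are $\beta$-regular. Let $\CV_{i,h}$ consist of the subspaces $V$ of codimension at least $k$ with $\mu_i(V)>2^{-h-1}$ and $\max_j\mu_j(V)\le2^{-h}$.

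If $\rank M\le n-k$, then $N^{-n}\le\max_j\mu_j(V(M))\le N^{-k}$. So $V(M)\in\CV_{i,h}$ for some $i\le m$ and some $kL\le h\le nL$. Apply Lemma \ref{lem:main} to $\Omega_i$, and then Lemma \ref{lem:union} with $\rho=2^{-h}$. Summing over $i$ and $h$ yields
\begin{equation}\label{eq:final}
\P(\rank M\le n-k)\le m2^m\beta^{C_0k^2n}N^{-k(n-1)}\sum_{h=kL}^{nL}2^{-h(m-n)}.
\end{equation}
The sum is at most $2N^{-k(m-n)}$ if $m>n$, and at most $nL$ if $m=n$. For real entries we may take $\beta=n$, by Lemma \ref{lem:real}. Since $1/N<2\alpha$, $L\le\log(1/\alpha)$ and $2\le n\le m\le2(m-1)$, Theorem \ref{thm:main} follows. The case of a fixed last column is included, because a grid may have a singleton last factor.\qed

\subsection{Remarks}

Two questions remain. Theorem \ref{thm:main} says nothing when $\alpha\ge n^{-Ck}$, so it complements the results for fixed $\alpha$ and does not contain them. We expect that $n^{Ck}$ can be replaced by an absolute constant, but we have not proved this. We also do not know whether the logarithm is needed for square matrices all of whose entries are random.

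\section{Extension from real to complex entries}\label{sec:complex}

The order of $\R$ was used only in Lemma \ref{lem:real}. We now construct a substitute from discs. Discs also replace intervals in the complex Szemer\'edi--Trotter theorem for Cartesian products of Solymosi and Tardos \cite{SoT}.

All discs below are closed and have positive radius. A family of discs has \emph{$\delta$-depth} at most $\tau$ if, for each $y\in\C$, at most $\tau$ of its members $K$ satisfy $\dist(y,\partial K)\le\delta\cdot\mathrm{radius}(K)$. Given families $\CF_1,\dots,\CF_n$, the \emph{pattern} of $x\in\C^n$ records, for each $j$, which members of $\CF_j$ contain $x_j$.

\begin{lemma}\label{lem:patterns}
Let $0<\delta\le1$ and $\tau\ge1$. Suppose that each $\CF_j$ is nonempty, has at most $g$ members, and has $\delta$-depth at most $\tau$. Then the points of a complex affine subspace $U$ of dimension $e$ have $O_{n,\delta}(g^e\tau^{2ne})$ different patterns.
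\end{lemma}

\begin{proof}
We use induction on $e$; the case $e=0$ is clear. On the boundary of each disc, mark $O(1/\delta)$ points so that every boundary point is within $\delta/4$ times the radius of a mark. Fix a direction $v\ne0$ of $U$.

For $x\in U$, choose $z\in\C$ of least modulus such that, for some $j$ with $v_j\ne0$, the point $y=x+zv$ has $y_j$ equal to a mark of $\CF_j$. Then $y$ lies in one of $O(ng/\delta)$ fixed affine subspaces of dimension $e-1$.

Suppose that a disc $K\in\CF_j$ of radius $r$ contains exactly one of $x_j$ and $y_j$. Then $v_j\ne0$, and the minimality of $|z|$ gives $|y_j-x_j|\le\dist(x_j,\partial K)+\delta r/4$. The segment from $x_j$ to $y_j$ meets $\partial K$, so $\dist(y_j,\partial K)\le\delta r/4$. Thus $y_j\in K^+\setminus K^-$, where $K^\pm$ are the concentric discs of radii $(1\pm\delta/3)r$.

Let $\CF_j'$ consist of all the discs $K^-,K,K^+$ with $K\in\CF_j$. It has at most $3g$ members and $(\delta/3)$-depth at most $3\tau$. The pattern of $y$ for these larger families identifies the at most $\tau$ discs $K\in\CF_j$ with $y_j\in K^+\setminus K^-$. For every other $K\in\CF_j$, it determines whether $x_j\in K$.

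A set of $\tau$ discs in the plane has $O(\tau^2)$ membership patterns. So each pattern of $y$ is compatible with $O_n(\tau^{2n})$ patterns of $x$. The induction hypothesis finishes the proof.
\end{proof}

\begin{lemma}\label{lem:split}
Let $g,q\ge2$. To every set of $gq$ complex numbers one can assign a partition into $g$ parts of size $q$, with the following property. For any $n$ such sets, an affine subspace of $\C^n$ of dimension $e$ meets $O_n(g^e(\log g)^{2n^2})$ of the $g^n$ products of parts.
\end{lemma}

\begin{proof}
Let $A$ be the set. We remove groups of points as long as at least $q$ points remain. At step $i$, take a smallest disc containing at least $q$ remaining points, with center $o_i$ and radius $r_i$. Let $\nu_i$ be the number of points of the original set $A$ within distance $2r_i$ of $o_i$. One of the annuli
\[
r_i<|z-o_i|\le3r_i/2,\qquad 3r_i/2<|z-o_i|\le2r_i
\]
contains at most $\nu_i/2$ points of $A$. Let $K_i$ be the disc bounded by the middle circle of that annulus. The remaining points in $K_i$ form the $i$th group and are removed. The points left at the end form a last group.

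There are at most $g$ steps, and the radii $r_i$ are nondecreasing. At step $i$, any disc of radius $r_i/2$ contains fewer than $q$ remaining points. Hence any disc of radius $256r_i$ contains $O(q)$ of them. In particular, every group has $O(q)$ points.

We claim that $\{K_i\}$ has $(1/16)$-depth $O(\log g)$. Fix $y$, and consider the indices $i$ with $\dist(y,\partial K_i)\le r_i/8$. For each of them, the disc of radius $2r_i$ about $o_i$ lies within distance $4r_i$ of $y$. Let $i$ be one such index.

The indices $j\ge i$ under consideration with $r_j<64r_i$ have disjoint groups of at least $q$ points. These points all remain at step $i$ and lie within $256r_i$ of $y$. So there are $O(1)$ such $j$. If instead $r_j\ge64r_i$, then the disc of radius $2r_i$ about $o_i$ lies within $r_j/8+r_j/16<r_j/4$ of $\partial K_j$. It is therefore inside the annulus chosen at step $j$, and $\nu_i\le\nu_j/2$. As $q\le\nu_i\le gq$ for all $i$, such a doubling can occur at most $\log g$ times in succession. This proves the claim.

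The group of a point is determined by the discs $K_i$ containing it. By Lemma \ref{lem:patterns}, the affine subspace meets $O_n(g^e(\log g)^{2n^2})$ products of groups. Now list $A$ group by group, and cut the list into $g$ equal parts. Each group meets $O(1)$ parts, which costs a factor $O_n(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complex}]
Let $\epsilon'>0$. Choose $g=2^u$, depending on $n$ and $\epsilon'$, so large that the bound in Lemma \ref{lem:split} is at most $g^{e+\epsilon'}$. Split each factor of a grid by that lemma, and continue recursively while the parts have at least $2g$ points. Order the factor so that every part is a consecutive block.

Each round of splitting accounts for $u$ levels. It multiplies the fraction covered by cells meeting a subspace of codimension $c\ge1$ by at most $g^{\epsilon'-c}$. Within any $\Delta$ consecutive levels, complete rounds account for at least $\Delta-2u$ levels. Over these $\Delta$ levels the fraction is thus multiplied by at most $N^{\epsilon'}(g^22^{-\Delta})^c$.

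Hence the grid is $\beta$-regular with $\beta=ng^2N^{\epsilon'}$. Apply \eqref{eq:final} with $\epsilon'=\epsilon/(2C_0k^2n)$, and absorb the factor $L$ into $N^{\epsilon/2}$.
\end{proof}

\section{Rectangular dictionaries and Theorem \ref{thm:dict}}\label{sec:dict}

Permute the rows so that the top $n-d$ rows of $A$ form an invertible matrix $A_1$. Let $A_2$ consist of the other $d$ rows, and split $B$ into $B_1$ and $B_2$ in the same way. Then $[A\ B]$ is singular exactly when $B_2-A_2A_1^{-1}B_1$ is singular.

Condition on $B_1$ and multiply by $H:=10^t$. We obtain a $d\times d$ matrix $F+Z$, where $F$ is fixed and $Z$ has iid integer entries. For absolute constants $c,C'>0$,
\[
\P(Z_{ij}=z)\le\frac{C'}He^{-|z|/H}\quad\text{for all }z\in\Z,\qquad
\P(Z_{ij}=z)\ge\frac cH\quad\text{for }|z|\le H.
\]

For the lower bound, take $A_2=0$, so that $F=0$. By Theorem \ref{thm:kat}, $Z$ is singular with probability $\Omega_d(H^{-d}\log H)$.

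For the upper bound, a direct use of Theorem \ref{thm:main} would give only the exponent $d-1$. We gain one more power by adding a row and a fixed column. Let $Y_0$ be uniform on $\{1,\dots,H\}^d$. Independently, let $Y_1,\dots,Y_d\in\Z^d$ have iid coordinates whose probabilities are proportional to $e^{-|z|/H}$. The normalizing factor is $\tanh(1/(2H))=\Theta(1/H)$, and all coordinates are $(1/H)$-spread.

Given $Y_0$, the coordinates of the vectors $Y_i-Y_0$ are independent. Each takes the value $z$ with probability at least an absolute constant times $\P(Z_{ij}=z)$. So, writing $F_i$ for the rows of $F$,
\[
\P(F+Z\text{ is singular})\le O_d(1)\,\P\big(F_1+Y_1-Y_0,\dots,F_d+Y_d-Y_0\text{ are linearly dependent}\big).
\]
The last event says that the $(d+1)\times(d+1)$ matrix with rows
\[
(Y_0,1),\ (F_1+Y_1,1),\ \dots,\ (F_d+Y_d,1)
\]
is singular. By Theorem \ref{thm:main} with a fixed last column, its probability is $O_d(H^{-d}\log H)$.\qed

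\section{Optimality of the bounds}\label{sec:sharp}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(1) Let $N=\lceil1/\alpha\rceil\le2/\alpha$, and let the entries be uniform on $\{2^1,\dots,2^N\}$. With probability at least $2^{-m}$, all exponents in the first column are at most $\lceil N/2\rceil$. In that case at least $N/2$ multiples of this column are possible columns.

Hence the next $k$ columns are all multiples of the first with probability at least $2^{-m-k}N^{-k(m-1)}$. This event forces $\rank M\le n-k$. Since $m+k\le3k(m-1)$, its probability is at least $(\alpha/16)^{k(m-1)}$.

(2) Let $H=\lceil2/\alpha\rceil$, and let the random entries be uniform on the integers in $[-2H,2H]$. With probability at least $2^{-n}$, those in the first row lie in $[-H,H]$. Condition on such a row and subtract it from the others. Then $\rank M=1+\rank Z$, where $Z$ is the $(n-1)\times(n-1)$ matrix of differences.

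The matrix $Z$ equals each integer matrix with entries in $[-H,H]$ with probability $(4H+1)^{-(n-1)^2}$. By Theorem \ref{thm:kat}, it has rank $n-1-k$ with probability $\Omega_n(H^{-k(n-1)}\log H)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:count} and \ref{thm:flats}}\label{sec:count}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Part (1) is Theorem \ref{thm:main} with $\alpha=1/N$ and $k=n-r$.

For the other parts, let $X_1',X_1,\dots,X_n$ be independent and uniform on $S^n$, and put
\[
\pi:=\P\big(\det(X_1,X_2,\dots,X_n)=\det(X_1',X_2,\dots,X_n)\bigm|X_2,\dots,X_n\big).
\]
The matrix with rows $X_1-X_1',X_2,\dots,X_n$ has independent $(1/N)$-spread entries, and $\E\pi$ is the probability that it is singular. Thus $\E\pi=O(N^{1-n}\log N)$.

Given $X_2,\dots,X_n$, the determinant takes each value with probability at most $\sqrt\pi$, and it takes at least $1/\pi$ different values. Jensen's inequality gives (2). Choosing $X_2,\dots,X_n$ with $\pi\le\E\pi$ gives (3).
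\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flats}]
Let $|P|=N^d$, $m=n=d+1$ and $k=d-e$. Let the rows of $M$ be independent and uniform on $P\times\{1\}$. An $e$-flat corresponds to a subspace of $\R^n$ of codimension $k$. Let $\CV_h$ be the family of subspaces arising from nondegenerate $e$-flats that contain a fraction of $P$ in $(2^{-h-1},2^{-h}]$.

Enlarge the factors of $P$ so that their common size is the least power of two that is at least $N$. This divides densities by at most $2^d$. Apply Lemma \ref{lem:main} to the enlarged grid, with $h+d$ in place of $h$. Lemma \ref{lem:union}, whose proof uses only the independence of the rows, then gives $\P(V(M)\in\CV_h)=O(N^{-kd})$.

By nondegeneracy, each $V\in\CV_h$ equals $V(M)$ with probability at least $2^{-e}2^{-(h+1)(d+1)}$. Hence $|\CV_h|=O(2^{h(d+1)}N^{-kd})$. Summing over the integers $h\ge0$ with $2^h\le N^d/R$ gives $O(N^{d(e+1)}/R^{d+1})$.
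\end{proof}

\end{document}
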